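\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ones}{\mathbf{1}}
\newcommand{\Lf}{L_{\mathrm f}}
\newcommand{\Lj}{L_{\mathrm j}}
\newcommand{\Gf}{\mathcal G_{\mathrm f}}
\newcommand{\Gj}{\mathcal G_{\mathrm j}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}

\begin{document}

\begin{frontmatter}

\title{A short proof of hybrid multi-consensus with time-driven jumps
under a degree bound on the gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider scalar agents that follow a consensus flow on one digraph and a
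consensus jump, with gain $\alpha$, on another. The digraphs are arbitrary and the
times between jumps lie between two positive constants. If $\alpha d<1$, where $d$
is the largest in-degree of the jump graph, the agents cluster exponentially along
the coarsest partition that is almost equitable for both graphs and has the
exclusive parts of the reaches of their union as cells. The proof comes down to the
row sums of one nonnegative matrix. This is the main result of Cristofaro and
Mattioni with two corrections, one to the gain condition and one to the description
of the cells. Counterexamples show that the printed statements are false, and that
the threshold $1/d$ cannot be raised.
\end{abstract}

\begin{keyword}
Multi-agent systems \sep Hybrid systems \sep Multi-consensus \sep
Almost equitable partitions \sep Stochastic matrices
\end{keyword}

\end{frontmatter}

\section{Introduction}

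Agents that average their states over a directed network need not reach a single
agreement. When the network has several independent sources of information, it
splits into groups that agree internally. This behavior is called
\emph{multi-consensus}. In continuous time it has been studied through the reaches
of the graph \citep{CV} and through its almost equitable partitions, or AEPs
\citep{MR}.

\citet{CM}, hereafter CM, treat networks that use one digraph while flowing and
another at prescribed jump times. Their main result says that the clusters form the
coarsest AEP common to the two graphs (CM, Theorem~1), that this partition consists
of the exclusive parts of the union graph and a subdivision of its common part (CM,
Theorem~2), and that its subspace is globally asymptotically stable (CM,
Theorem~3). Their stability proof, written for periodic jumps, uses Ger\v sgorin
discs, a change of coordinates, a discrete Lyapunov inequality, a timer-dependent
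Lyapunov function and a hybrid Lyapunov theorem from \citet{GST}.

The closest alternative is the cluster consensus theory of \citet{HLC13,HLC15}; see
also \citet{Sh}. To apply it, one checks that the nodes of each cell have a common
ancestor, proves that long products of transition matrices are cluster-scrambling,
and uses an extension of Hajnal's inequality to clusters.

This paper makes two contributions.
\begin{itemize}
\item We give a short, self-contained proof of the result for arbitrary digraphs,
for periodic or aperiodic jumps with dwell times bounded above and below, and for
gains with $\alpha d<1$, where $d$ is the largest in-degree of the jump graph. It
gives an explicit exponential rate and identifies all partitions whose subspace is
globally asymptotically stable.
\item We show that Theorems~2 and~3 of CM are false as printed, so that only
corrected forms can be proved. Their subdivision of the common part need not give
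an AEP, and their spectral conditions on $\alpha$ allow unbounded solutions. The
condition $\alpha d<1$ says exactly that the jump matrix has a positive diagonal,
which is the property their proof asserts and uses. Under their spectral conditions
we also settle the endpoint $\alpha d=1$.
\end{itemize}

Two ingredients are classical. One is the entrywise lower bound on products of
stochastic matrices with positive diagonals \citep{JLM,RB,HLC15}. The other is the
subtraction of a minorant from a stochastic matrix, which goes back to \citet{Do}.
Measuring disagreement by the distance to a subspace is also standard \citep{DP}.
The simplification comes from the choice of minorant. We bound the transition
matrix $\Phi$ below by $\delta\Phi Q$, where $Q$ copies the state of each root onto
its exclusive part. The range of $\Phi Q$ lies in the multi-consensus subspace by
invariance alone. As a result, the convergence proof never examines the cells of
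the common part, and it needs no eigenvalues, Lyapunov equation or Hajnal
inequality.

Section~\ref{sec:graphs} recalls the graph notions. Sections~\ref{sec:system}
and~\ref{sec:problem} describe the system and the problem. Section~\ref{sec:main}
contains the proofs, Section~\ref{sec:examples} the counterexamples, and
Section~\ref{sec:conclusions} concludes.

\medskip
\emph{Notations.} Inequalities between vectors or matrices are entrywise. We write
$\ones$ for a vector of ones, $e_v$ for a coordinate vector and $p(\rho)$ for the
characteristic vector of a set $\rho$. The symbol $\|\cdot\|$ denotes the maximum
norm and its induced matrix norm, which for a nonnegative matrix is the largest row
sum. A matrix $B$ is stochastic if $B\ge0$ and $B\ones=\ones$. For a subspace
$\cP$, we set $|x|_\cP=\min_{y\in\cP}\|x-y\|$.

\section{Review on digraphs and almost equitable partitions}\label{sec:graphs}

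All digraphs have node set $\cV=\{1,\dots,N\}$ and no self-loops. If $w\to v$ is an
edge, we call $w$ a neighbor of $v$ and set $A_{vw}=1$; otherwise $A_{vw}=0$. The
Laplacian is $L=D-A$, where $D$ is the diagonal matrix of in-degrees.

Let $R(w)$ be the set of nodes reachable from $w$, including $w$. The maximal sets
of this form are the \emph{reaches} $\cR_1,\dots,\cR_\mu$, and they cover $\cV$. A
\emph{root} of $\cR_i$ is a node $r$ with $R(r)=\cR_i$. The \emph{exclusive parts}
and the \emph{common part} are
\[
\cH_i=\cR_i\setminus\bigcup_{\ell\ne i}\cR_\ell,
\qquad \cC=\cV\setminus\bigcup_i\cH_i .
\]
By maximality, the roots of $\cR_i$ lie in $\cH_i$. No edge leaves a reach. No edge
enters $\cH_i$, because a node outside $\cH_i$ belongs to another reach, and so do
its successors.

For a partition $\pi$, let $\cP(\pi)$ be the space of vectors that are constant on
its cells. We call $\pi$ \emph{finer} than $\pi'$, and $\pi'$ \emph{coarser} than
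$\pi$, if $\cP(\pi)\supseteq\cP(\pi')$; equality is allowed.

\begin{defi}
A partition is an \emph{AEP} if, for any two distinct cells $\rho$ and $\rho'$, all
nodes of $\rho$ have equally many neighbors in $\rho'$.
\end{defi}

As is well known, this is equivalent to $L\cP(\pi)\subseteq\cP(\pi)$. Indeed, for
$v\in\rho\ne\rho'$, the number of neighbors of $v$ in $\rho'$ is $-(Lp(\rho'))_v$,
and the sum of these numbers over $\rho'\neq\rho$ is $(Lp(\rho))_v$.

\section{Hybrid multi-agent systems}\label{sec:system}

Let $\Gf$ and $\Gj$ be the flow and jump digraphs, with adjacency matrices
$A_{\mathrm f},A_{\mathrm j}$ and Laplacians $\Lf,\Lj$. Fix a gain $\alpha>0$ and
bounds $0<\tau_{\min}\le\tau_{\max}$. The admissible jump times are the infinite
sequences with
\[
0=t_0\le t_1\le\tau_{\max},\qquad
\tau_{\min}\le t_{j+1}-t_j\le\tau_{\max}\quad(j\ge1).
\]
The state $x(t,j)\in\mathbb R^N$, defined for $t\in[t_j,t_{j+1}]$, obeys
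\begin{equation}\label{eq:sys}
\begin{array}{ll}
\dot x=-\Lf x&\text{between jumps},\\[2pt]
x^+=Sx,\quad S=I-\alpha\Lj,&\text{at }t_1,t_2,\dots
\end{array}
\end{equation}
The choice $\tau_{\min}=\tau_{\max}$ gives periodic jumps with an arbitrary initial
phase. With $H(\tau)=e^{-\tau\Lf}S$, we have
\begin{equation}\label{eq:step}
x(t_{j+1},j)=H(t_{j+1}-t_j)\,x(t_j,j-1),\qquad j\ge1.
\end{equation}

From now on $\cR_i$, $\cH_i$ and $\cC$ refer to the \emph{union graph}
$\Gf\cup\Gj$, and we fix a root $r_i$ of each $\cR_i$.

\section{The hybrid multi-consensus problem}\label{sec:problem}

We seek the partitions whose subspace is stable in the following sense, which is
that of \citet[Definition~3.6]{GST}.

\begin{defi}
A subspace $\cP$ is \emph{globally asymptotically stable} (GAS) if two conditions
hold for the solutions of \eqref{eq:sys} with admissible jump times. First,
$|x(t,j)|_\cP\le\kappa(|x(0,0)|_\cP)$ for a fixed function $\kappa$ of class
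$\mathcal K_\infty$. Second, $|x(t,j)|_\cP\to0$ as $t+j\to\infty$, uniformly over
any set of solutions on which $|x(0,0)|_\cP$ is bounded.
\end{defi}

Let $d$ be the largest in-degree of $\Gj$. Our gain condition is
\begin{equation}\label{eq:gain}
\alpha d<1,
\end{equation}
whereas CM assume
\begin{equation}\label{eq:spectral}
\alpha<\min\Big\{\frac{2\operatorname{Re}\lambda}{|\lambda|^2},\,
\frac1{\operatorname{Re}\lambda}\Big\}
\quad\text{for every eigenvalue $\lambda\ne0$ of $\Lj$}.
\end{equation}

\begin{remark}
The proof of Proposition~3 in CM infers from \eqref{eq:spectral} that $S$ is
stochastic with a positive diagonal, that is, it infers \eqref{eq:gain}. This is
valid if $\Gj$ is undirected or acyclic, since $\Lj$ then has a real eigenvalue at
least $d$. It fails for general digraphs (Example~\ref{ex:gain}).
\end{remark}

Since $NI-\Lf\ge A_{\mathrm f}\ge0$, the exponential series gives, for $\tau\ge0$,
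\begin{equation}\label{eq:exp}
e^{-\tau\Lf}=e^{-N\tau}e^{\tau(NI-\Lf)}\ge e^{-N\tau}(I+\tau A_{\mathrm f}).
\end{equation}
Thus, if $\alpha d\le1$, every product $B$ of matrices $e^{-\tau\Lf}$ and $S$ is
stochastic. Also $B_{vw}=0$ unless $v$ is reachable from $w$ in the union graph. As
no edge enters $\cH_i$ or leaves $\cR_i$, it follows that
\begin{equation}\label{eq:support}
p(\cH_i)\le B\,p(\cH_i)\le p(\cR_i).
\end{equation}

\section{Main result}\label{sec:main}

\subsection{The clusters}

A \emph{common AEP} is an AEP of both $\Gf$ and $\Gj$. The phrase ``coarsest common
AEP'' needs a qualification: the one-cell partition is always an AEP, and a
coarsest nontrivial one need not exist (take three isolated nodes). We require each
$\cH_i$ to be a union of cells. Theorem~\ref{th:conv} will show that, under
\eqref{eq:gain}, the dynamics forces this requirement.

For $q\in\{\mathrm f,\mathrm j\}$, let $M_q$ and $M_{q,i}$ be the blocks of $L_q$
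with rows in $\cC$ and columns in $\cC$ and $\cH_i$, respectively.

\begin{theorem}\label{th:cells}
For arbitrary digraphs $\Gf$ and $\Gj$, there is a coarsest common AEP $\pi^\star$
among those in which every $\cH_i$ is a union of cells. It has the form
\[
\pi^\star=\{\cH_1,\dots,\cH_\mu\}\cup\pi_\cC,
\]
where $\pi_\cC$ is the coarsest partition of $\cC$ whose subspace
$\cP_c\subseteq\mathbb R^{\cC}$ satisfies
\begin{equation}\label{eq:cells}
M_q\cP_c\subseteq\cP_c,\qquad M_{q,i}\ones\in\cP_c
\qquad(q\in\{\mathrm f,\mathrm j\},\ 1\le i\le\mu).
\end{equation}
For every $\alpha$, a solution starting in the \emph{multi-consensus subspace}
$\cK=\cP(\pi^\star)$ stays in $\cK$.
\end{theorem}

\begin{proof}
No edge enters an exclusive part. Hence $L_qp(\cH_i)$ vanishes outside $\cC$ and
equals $M_{q,i}\ones$ on $\cC$, and $L_q$ acts as $M_q$ on vectors supported in
$\cC$. A partition of $\cC$, completed by the cells $\cH_i$, is therefore a common
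AEP exactly when \eqref{eq:cells} holds. The partition of $\cC$ into singletons is
one example.

Now intersect all subspaces $\cP(\pi)$ that contain every $p(\cH_i)$ and are
invariant under $\Lf$ and $\Lj$. The intersection has these two properties. It is
defined by equations $x_u=x_v$, so it is the subspace of a partition, which is the
required $\pi^\star$. Being coarser than the example above, $\pi^\star$ has each
$\cH_i$ as a single cell, and the first paragraph identifies its other cells.
Finally, invariance under $\Lf$ and $\Lj$ gives invariance under $e^{-\tau\Lf}$
and~$S$.
\end{proof}

The intersection step is the usual lattice argument for equitable partitions
\citep[cf.][]{St}.

\subsection{Convergence analysis}

Under \eqref{eq:gain}, define
\[
\varepsilon=e^{-N\tau_{\max}}\min\{1,\tau_{\min}\}\min\{\alpha,1-\alpha d\},
\qquad \delta=\varepsilon^N\in(0,1),
\]
and let
\[
Q=\sum_{i=1}^\mu p(\cH_i)\,e_{r_i}^\top .
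\]
The following estimate is the core of the proof. It involves no partition.

\begin{prop}\label{prop:key}
Assume \eqref{eq:gain}, and let $\Phi=H(\tau_N)\cdots H(\tau_1)$ with all
$\tau_s\in[\tau_{\min},\tau_{\max}]$. Then
\[
\|\Phi-\delta\Phi Q\|\le1-\delta^2 .
\]
\end{prop}

\begin{proof}
We have $S\ge\min\{\alpha,1-\alpha d\}(I+A_{\mathrm j})$. With \eqref{eq:exp}, this
gives $H(\tau_s)\ge\varepsilon(I+A_{\mathrm f}+A_{\mathrm j})$, so
$\Phi\ge\delta(I+A_{\mathrm f}+A_{\mathrm j})^N$. Every node of $\cR_i$ is reached
from $r_i$ in fewer than $N$ steps. Using also $r_i\in\cH_i$ and
\eqref{eq:support}, we obtain
\begin{equation}\label{eq:chain}
\delta\,p(\cR_i)\le\Phi e_{r_i}\le\Phi\,p(\cH_i)\le p(\cR_i).
\end{equation}
Column $r_i$ of $\delta\Phi Q$ is $\delta\Phi p(\cH_i)\le\delta p(\cR_i)\le\Phi
e_{r_i}$, and its remaining columns are zero. So $\Phi-\delta\Phi Q$ is
nonnegative. Since the reaches cover $\cV$, its vector of row sums is
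\[
\ones-\delta\sum_i\Phi\,p(\cH_i)\le\ones-\delta^2\sum_ip(\cR_i)
\le(1-\delta^2)\ones.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:conv}
Consider \eqref{eq:sys} with arbitrary digraphs, admissible jump times and
$\alpha d<1$.
\begin{description}
\item[(i)] The subspace $\cK$ is GAS. More generally, every subspace $\cP$ that
contains all $p(\cH_i)$ and is invariant under $\Lf$ and $\Lj$ is GAS, and for every
integer $m\ge0$
\begin{equation}\label{eq:rate}
|x(t,j)|_\cP\le(1-\delta^2)^m\,|x(0,0)|_\cP\qquad\text{whenever }j>mN.
\end{equation}
\item[(ii)] The subspace of a partition $\pi$ is GAS if and only if $\pi$ is a
common AEP finer than $\pi^\star$. Thus $\pi^\star$ is the coarsest partition with
a GAS subspace.
\end{description}
\end{theorem}

\begin{proof}
For a solution $x$, write $x[m]=x(t_{mN+1},mN)$. By \eqref{eq:step},
$x[m]=\Phi_mx[m-1]$ for $m\ge1$, with $\Phi_m$ as in Proposition~\ref{prop:key}.

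(i) If $B\cP\subseteq\cP$, then $|Bx|_\cP\le\|B(x-y)\|$ for all $y\in\cP$, so
$|Bx|_\cP\le\|B\|\,|x|_\cP$. In particular, $|x|_\cP$ never increases along a
solution. The range of $Q$, and hence that of $\Phi_mQ$, lies in $\cP$. Thus
$\Phi_m-\delta\Phi_mQ$ preserves $\cP$, and for every vector $x$
\[
|\Phi_mx|_\cP=|(\Phi_m-\delta\Phi_mQ)x|_\cP\le(1-\delta^2)\,|x|_\cP .
\]
Iterating gives \eqref{eq:rate}. Since $t\le(j+1)\tau_{\max}$, the subspace is GAS.

(ii) Sufficiency is contained in (i). Conversely, let $\cP=\cP(\pi)$ be GAS and fix
jump times with $t_1>0$. Solutions starting in $\cP$ stay there. Differentiating at
$t=0$ gives $\Lf\cP\subseteq\cP$. Then $e^{-t_1\Lf}\cP=\cP$, and the first jump
gives $\Lj\cP\subseteq\cP$. So $\pi$ is a common AEP.

Let $u\in\cH_i$ and $v\notin\cH_i$, and choose $\ell\ne i$ with $v\in\cR_\ell$. Let
$z$ be the solution starting at $p(\cH_\ell)$. By \eqref{eq:support} and
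\eqref{eq:chain},
\[
\delta\,p(\cR_\ell)\le\Phi_m\,p(\cH_\ell)\le z[m]\le p(\cR_\ell)\qquad(m\ge1).
\]
Hence $z_u[m]=0$ and $z_v[m]\ge\delta$ for all $m\geq1$, so $u$ and $v$ lie in
different cells. Each $\cH_i$ is therefore a union of cells, and
Theorem~\ref{th:cells} shows that $\pi$ is finer than $\pi^\star$.
\end{proof}

This completes the proof of the main result. The same estimate describes the
limiting motion, which is constant on the exclusive parts \citep[cf.][]{Lo} and a
bounded hybrid arc on the common part.

\begin{cor}\label{cor:limit}
Assume $\alpha d<1$, fix admissible jump times, and let $z^i$ be the solution
starting at $p(\cH_i)$, so that $z^i(t,j)\in\cK$ and
$p(\cH_i)\le z^i(t,j)\le p(\cR_i)$. For every solution $x$, the states in $\cH_i$
converge to a common constant $x_i^{ss}$, and
\[
x(t,j)-\sum_{i=1}^\mu x_i^{ss}z^i(t,j)\to0 .
\]
\end{cor}

\begin{proof}
As no edge enters $\cH_i$, the largest state in $\cH_i$ never increases and the
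smallest never decreases. Their difference tends to zero by Theorem~\ref{th:conv},
which defines $x_i^{ss}$. The solution $y=x-\sum_ix_i^{ss}z^i$ then satisfies
$Qy\to0$. By Proposition~\ref{prop:key},
\[
\|y[m]\|\le(1-\delta^2)\|y[m-1]\|+\delta\|Qy[m-1]\| .
\]
The norm $\|y\|$ never increases, and this inequality forces its limit to be zero.
\end{proof}

For completeness we treat the endpoint of \eqref{eq:gain}, which
\eqref{eq:spectral} may allow. Nothing above depends on it.

\begin{prop}\label{prop:end}
If $\alpha d=1$ and \eqref{eq:spectral} holds, the conclusions of
Theorem~\ref{th:conv} remain true, with some $\delta\in(0,1)$ and some integer $n$
in place of $N$ in \eqref{eq:rate}.
\end{prop}

\begin{proof}
The matrix $S$ is still stochastic. It suffices to recover the first inequality of
\eqref{eq:chain} for suitable roots and for products of $n$ factors $H(\tau_s)$.

By \eqref{eq:spectral}, the eigenvalues of $S$ other than $1$ lie in the open unit
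disc. The powers of $S$ are bounded, so they converge to a stochastic idempotent
matrix. No edge enters the set of roots of $\cR_i$. The diagonal block of the limit
on this set is therefore stochastic and idempotent, and has positive trace. Hence
we can choose the roots $r_i$ and an integer $m_0\ge1$ so that $(S^m)_{r_ir_i}>0$
for all $i$ and all $m\ge m_0$.

Let $n=m_0+N$. For $v\in\cR_i$, take a path from $r_i$ to $v$ made of $b<N$ jump
edges and $b+1$ possibly empty paths of $\Gf$. By the series in \eqref{eq:exp},
each flow factor has a positive entry between the ends of any such path. Use the
first $n-b$ jump factors to return to $r_i$, resting during the flow factors
between them, and use the remaining factors to follow the path. This shows that
$\Phi_{vr_i}>0$. Compactness of $[\tau_{\min},\tau_{\max}]^n$ gives a uniform lower
bound $\delta$.
\end{proof}

\section{Examples}\label{sec:examples}

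These examples account for the differences between the statements above and those
of CM.

\begin{example}[The cells]\label{ex:cells}
In place of \eqref{eq:cells}, Theorem~2 of CM requires only
$M_{\mathrm{int}}\cP_c\subseteq\cP_c$, where $M_{\mathrm{int}}$ is the
$\cC\times\cC$ block of the Laplacian of $\Gf\cap\Gj$. Take $\Gf=\Gj$ on six nodes.
Let $1,2,3$ have no neighbors, and let $4,5,6$ have the neighbor sets $\{1,2\}$,
$\{2,3\}$, $\{1,2,3\}$. Then $\cC=\{4,5,6\}$ and
$M_{\mathrm{int}}=\operatorname{diag}(2,2,3)$, so that rule produces the cells
$\{4,5\}$ and $\{6\}$.

The result is not an AEP, since $4$ has a neighbor in the cell $\{1\}$ and $5$ has
none. Its subspace is not attractive either, because
$(1,0,0,\frac12,0,\frac13)^\top$ is an equilibrium of \eqref{eq:sys}. Whenever the
rule of CM does produce a common AEP, Theorem~\ref{th:conv}(i) applies to its
subspace under \eqref{eq:gain}.
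\end{example}

\begin{example}[The gain]\label{ex:gain}
Let $G$ be any digraph with largest in-degree $d\ge1$, attained at a node $a$, and
let $\alpha d>1$. Let $\Gj$ be the disjoint union of $G$ and a copy $G'$, in which
$a'$ corresponds to $a$. Doubling changes neither $d$ nor the set of Laplacian
eigenvalues. Let $\Gf$ have an edge from $a$ to each node of $G'\setminus\{a'\}$,
and from $a'$ to each node of $G\setminus\{a\}$. Every node is reachable from $a$
in the union graph, so $\cK=\operatorname{span}\{\ones\}$, both here and in CM.

As $\tau\to\infty$, the matrix $e^{-\tau\Lf}$ tends to the matrix $F$ that keeps
$x_a$ and $x_{a'}$ and copies them onto their successors in $\Gf$. Let $\xi$ equal
$1$ on $\{a\}\cup(G'\setminus\{a'\})$ and $-1$ elsewhere. Then
$(S\xi)_a=1-2\alpha d=-(S\xi)_{a'}$, and so
\[
FS\xi=(1-2\alpha d)\,\xi,\qquad 1-2\alpha d<-1 .
\]
By continuity, $H(\tau)$ has an eigenvalue of modulus greater than one for all
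large $\tau$. Its eigenvector is not constant, because $H(\tau)\ones=\ones$. With
$\tau$-periodic jumps, $|x|_\cK$ is therefore unbounded along some solution. So the
threshold $1/d$ cannot be raised, even if the set of eigenvalues of $\Lj$ is also
known.

In particular, let $G$ have the five nodes $a,g,b_1,b_2,b_3$ and the edges
$a\to g$, $g\to b_s$ and $b_s\to a$ for $s=1,2,3$. Then $d=3$, and the Laplacian
has characteristic polynomial
\[
(\lambda-1)^2\big[(\lambda-3)(\lambda-1)^2+3\big]
=\lambda(\lambda-1)^2(\lambda^2-5\lambda+7).
\]
Its nonzero roots are $1$ and $(5\pm\mathrm i\sqrt3)/2$, so \eqref{eq:spectral}
reads $\alpha<2/5$. Every $\alpha\in(1/3,2/5)$ thus gives a ten-agent
counterexample to Proposition~3 and Theorem~3 of CM.
\end{example}

\begin{example}[The consensus values]\label{ex:values}
Corollary~1 of CM gives a formula for $x_i^{ss}$ that does not involve the jump
times. No such formula holds in general. Take two agents with the flow edge
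$1\to2$, the jump edge $2\to1$, a gain $\alpha<1$, $t_j=j\tau$ and
$x(0,0)=(0,1)^\top$. Each period multiplies $x_2-x_1$ by $(1-\alpha)e^{-\tau}$.
Summing the jumps of $x_1$ gives
\[
x^{ss}=\frac{\alpha}{e^\tau-1+\alpha},
\]
which depends on $\tau$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

For arbitrary flow and jump digraphs, dwell times bounded above and below, and
$\alpha d<1$, hybrid multi-consensus follows from the inequality
$\|\Phi-\delta\Phi Q\|\le1-\delta^2$. Almost equitability serves only to make the
subspace invariant. Under the spectral conditions of CM, the corrected subspace
$\cK$ is GAS whenever $\alpha d\le1$. For $\alpha d>1$ stability can fail, and we
have not characterized the networks and jump times for which it persists.

\end{document}
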